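# A Short Proof that Truthful Forecasting Competitions Need Only Logarithmically Many Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frongillo et al. [2020] claimed that a strictly truthful competition can identify the best of $n$ forecasters from logarithmically many events. Their mechanism, SHELF, meets the bound on events but is not truthful. This note proves the claim for a modified mechanism that splits the events at random into three piles. With accuracy gap $\epsilon$ and failure probability $\delta$, it needs at most $\frac{18}{\epsilon^2}\ln\frac{2n}{\delta}$ events. This is the claimed rate in all three parameters, with leading constant 18 in place of 2. The only outside result used is Hoeffding's inequality.

## 1 Introduction

Witkowski et al. [2018] introduced ELF, a strictly truthful way to award a single prize to one of $n$ forecasters. ELF needs on the order of $n\log n$ events. The main result of Frongillo et al. [2020], their Theorems 14 and 15, is that strict truthfulness is compatible with $O(\log(n/\delta)/\epsilon^2)$ events.

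Their Theorem 14, the truthfulness of SHELF, is false as stated. The manuscript itself warns that its argument mishandles ties, and Section 3 gives a counterexample. Any proof of the main result must therefore change the mechanism. Section 4 does so and proves the following.

> *There is a mechanism that is strictly truthful for all $n\ge2$ and all numbers of events $m\ge1$, and that selects the best forecaster with probability at least $1-\delta$ whenever the accuracy gap is at least $\epsilon$ and $m\ge\frac{18}{\epsilon^2}\ln\frac{2n}{\delta}$.*

Like SHELF, the mechanism always names exactly one winner and is not told $\epsilon$ or $\delta$. It does not recover SHELF's leading constant 2.

We know of no earlier correct proof of this result with any constant. The closest work is the published successor of the manuscript [Frongillo et al., 2021]. It reaches the logarithmic rate, for the harder task of choosing a near-best forecaster when there is no gap, through a curvature analysis of Follow the Regularized Leader. However, it obtains only approximate truthfulness. Komiyama et al. [2025] keep exact truthfulness in an online setting, with bounds polynomial in $n$.

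Several ingredients below are borrowed. Turning scores into random points, and deducing truthfulness from monotonicity in those points, comes from ELF and SHELF. Komiyama et al. [2025] assign each event to one of the $n$ forecasters at random, whereas we assign it to one of three roles. Random partitions are a standard incentive device, used for example by Alon et al. [2011]. Letting one agent absorb whatever is left over follows Faltings [2005].

## 2 Model and Definitions

We use the model of Frongillo et al. [2020]. The outcomes $x_1,\dots,x_m\in\{0,1\}$ are independent, with unknown probabilities $\theta_k=P(x_k=1)$. We write this as $x\sim\theta$. Forecaster $i\in\{1,\dots,n\}$ believes that $x\sim\hat\theta_i$, and submits a report $y_i\in[0,1]^m$. A selection mechanism $M$ sees all reports $y$ and outcomes $x$, and outputs a possibly random winner $M(y,x)$.

**Definition 1.** *$M$ is **strictly truthful** if, for every $i$, every belief $\hat\theta_i$ and all reports of the others, $y_i=\hat\theta_i$ is the unique maximizer of $P_{x\sim\hat\theta_i}(M(y,x)=i)$.*

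**Definition 2.** *The **accuracy** of $i$ is $a_i=1-\frac1m\sum_k(y_{i,k}-\theta_k)^2$. If $i^*$ is the most accurate forecaster, the **accuracy gap** is $a_{i^*}-\max_{j\ne i^*}a_j$.*

Throughout, $0<\epsilon\le1$ and $0<\delta<1$. We write $m_\delta(M,n,\epsilon)\le m_0$ if $P_{x\sim\theta}(M(y,x)\neq i^*)\le\delta$ whenever $m\ge m_0$ and the gap is at least $\epsilon$.

### 2.1 Useful facts

The quadratic score of a forecast $u$ on an outcome $z$ is $R(u,z)=1-(u-z)^2\in[0,1]$. If $z$ is Bernoulli with mean $p$, expanding the square gives

$$\mathbb E\,R(u,z)=1-p(1-p)-(u-p)^2. \tag{1}$$

This is uniquely maximized at $u=p$. It also shows that the total scores $S_i=\sum_k R(y_{i,k},x_k)$ satisfy

$$\mathbb E_{x\sim\theta}[S_i-S_j]=m(a_i-a_j). \tag{2}$$

**Theorem 3** (Hoeffding [1963])**.** *Let $D$ be a sum of at most $m$ independent random variables with values in $[-1,1]$, and let $s>0$. Then $P(D-\mathbb ED\ge s)$ and $P(D-\mathbb ED\le -s)$ are each at most $e^{-s^2/(2m)}$.*

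## 3 SHELF

SHELF gives forecaster $i$ a point on event $k$ with probability $R(y_{i,k},x_k)$, using independent coins. Whoever has the most points wins, and ties are broken uniformly. Section 4 does not depend on this section.

### 3.1 Truthfulness

Take one event and three forecasters. Suppose the first believes the event has probability $\frac12$ and reports $u$, while the other two report 1.

If the event occurs, both opponents get a point, so she wins with probability $\frac13(2u-u^2)$. Otherwise neither does, so she wins with probability $(1-u^2)+\frac13u^2$. Her overall chance is
$$\frac12+\frac u3-\frac{u^2}2 .$$
This equals $\frac{39}{72}$ at the honest report $u=\frac12$, and $\frac{40}{72}$ at $u=\frac13$. Hence SHELF is not truthful.

The cause is that her opponents are scored on the same event as she is, so the value of her point depends on the outcome.

### 3.2 Accuracy

The bound on events for SHELF is correct. By (2), the lead in points of $i^*$ over any $j\ne i^*$ has mean at least $m\epsilon$, and it is a sum of $m$ independent terms in $[-1,1]$. Theorem 3 and a union bound give failure probability at most $(n-1)e^{-m\epsilon^2/2}$. So $\frac2{\epsilon^2}\ln\frac{n-1}\delta$ events suffice, which implies Theorem 15 of Frongillo et al. [2020].

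## 4 SPLIT

The counterexample suggests scoring a forecaster on different events from the opponents she must beat. Call forecaster $n$ the *incumbent* and the others *challengers*, and fix the margin
$$t=1+\sqrt{2m\ln n}.$$

Given $y$ and $x$, consider the following experiment, in which all random choices are independent.

1. Put each event into one of three piles $A,B,C$, uniformly at random.
2. For each $i$ and $k$, draw a *token* $W_{i,k}\in\{-1,+1\}$ that equals $+1$ with probability $R(y_{i,k},x_k)$.

In the challenge of $i<n$, she is scored on $A$, the incumbent on $B$, and everyone else on $C$. Her leads are

$$D_{i,n}=\sum_{k\in A}W_{i,k}-\sum_{k\in B}W_{n,k},\qquad\quad D_{i,j}=\sum_{k\in A}W_{i,k}-\sum_{k\in C}W_{j,k}\quad(j<n,\ j\ne i).$$

Her challenge *succeeds* if $D_{i,j}>t$ for all $j\ne i$, including $j=n$. Let $q_i=q_i(y,x)$ be the probability that it succeeds.

The mechanism $M_{\rm SPLIT}$ follows one of two rules.

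- **Main rule**, used with probability $1-e^{-m}$. Select challenger $i$ with probability $q_i$, and the incumbent with probability $1-\sum_{i<n}q_i$.
- **Spot check**, used with probability $e^{-m}$. Draw an event $k$ and an ordered pair $(i,j)$ of distinct forecasters uniformly. Select $i$ with probability $R(y_{i,k},x_k)$, and $j$ otherwise.

The spot check serves only to make the incentives strict.

For fixed $x$, each $D_{i,j}$ is a sum of $m$ independent terms in $[-1,1]$, one for each event. Since $\mathbb EW_{i,k}=2R(y_{i,k},x_k)-1$,

$$\mathbb E[D_{i,j}\mid x]=\tfrac23(S_i-S_j). \tag{3}$$

### 4.1 Feasibility

Several challenges may succeed in a single run of the experiment. The main rule uses only their probabilities, and we must check that these sum to at most 1. This is the purpose of the margin. The check is a first-passage argument in the style of the reflection principle.

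**Lemma 4.** *Let $D=Z_1+\dots+Z_m$, where the $Z_k\in[-1,1]$ are independent and $\mathbb ED\ge0$. Then $(n-1)\,P(D<-t)\le P(D\le t)$.*

*Proof.* Let $V_k=\sum_{l\le k}Z_l+\sum_{l>k}\mathbb EZ_l$, and let $H$ be the event that $|V_k|\le1$ for some $0\le k\le m$. The sequence starts at $V_0\ge0$, ends at $V_m=D$, and moves by at most 2 per step. Hence $D<-t$ implies $H$.

On $H$, condition on the first $k$ with $|V_k|\le1$ and on $Z_1,\dots,Z_k$. This does not change the distribution of the later terms. By Theorem 3 with $s=t-1$, each of the events $D<-t$ and $D>t$ then has conditional probability at most $1/n$. Therefore
$$P(D<-t)\le\tfrac1n\,P(H)\qquad\text{and}\qquad P(D\le t)\ge\tfrac{n-1}n\,P(H).\qquad\square$$

**Corollary 5.** *For all $y$ and $x$, we have $\sum_{i<n}q_i\le1$.*

*Proof.* Let $i$ be a challenger with the largest score $S_i$, and let $j$ be any other challenger. Exchanging the piles $A$ and $C$ shows that $D_{j,i}$ has the same distribution as $-D_{i,j}$. By (3), Lemma 4 applies to $D_{i,j}$. Thus
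$$q_j\le P(D_{j,i}>t)=P(D_{i,j}<-t)\le\frac{P(D_{i,j}\le t)}{n-1}\le\frac{1-q_i}{n-1}.$$
The $n-2$ other challengers therefore contribute at most $1-q_i$ in total. $\square$

### 4.2 Truthfulness

**Theorem 6.** *$M_{\rm SPLIT}$ is strictly truthful for all $n\ge2$ and $m\ge1$.*

*Proof.* Fix a forecaster $h$ and the reports of the others. Draw $x\sim\hat\theta_h$ and then run the experiment. The vectors $(W_{1,k},\dots,W_{n,k})$ are independent across events $k$, and independent of the piles. By (1), the honest report maximizes $P(W_{h,k}=1)$ for all $k$ at once.

If $h$ is a challenger, consider her own challenge and put $T=A$. If $h$ is the incumbent, consider any one challenge and put $T=B$. In both cases, the challenge reads only $h$'s tokens on events in $T$, and only other forecasters' tokens on events outside $T$.

Condition on the piles and on the other forecasters' tokens outside $T$. The distribution of this information does not depend on $y_h$. Given it, the tokens $W_{h,k}$ for $k\in T$ remain independent and keep their distributions. Success is a nondecreasing function of these tokens if $h$ is the challenger, and a nonincreasing function if $h$ is the incumbent.

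For independent tokens, raising each one's probability of being $+1$ cannot lower the expectation of a nondecreasing function. So an honest challenger maximizes $\mathbb E_xq_h$, and an honest incumbent minimizes every $\mathbb E_xq_i$. Either way, honesty maximizes the chance of winning under the main rule.

Under the spot check, $h$ wins with probability $\frac1{nm}\mathbb E_xS_h$ plus a term that does not depend on $y_h$. By (1), honesty is the unique maximizer of this quantity. The spot check is used with positive probability, so honesty is the unique maximizer overall. $\square$

### 4.3 Accuracy

**Theorem 7.** $m_\delta(M_{\rm SPLIT},n,\epsilon)\le\dfrac{18}{\epsilon^2}\ln\dfrac{2n}\delta$.

*Proof.* Let $L=\ln(2n/\delta)$ and $r=\sqrt{2mL}$, and suppose $m\ge18L/\epsilon^2$. Then $r\le m\epsilon/3\le m/3$. Also $t<r$, because
$$r-(t-1)=\frac{2m\ln(2/\delta)}{r+(t-1)}\ge\frac m{2r}>1 .$$

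Draw $x\sim\theta$ and then run the experiment. Each $D_{i,j}$ is still a sum of $m$ independent terms in $[-1,1]$. By (2) and (3), its mean is $\frac23m(a_i-a_j)$. By Theorem 3, it deviates from that mean by $r$ or more in a given direction with probability at most $e^{-L}$.

If $i^*$ is a challenger, each of her $n-1$ leads has mean at least $2r>t+r$. So her challenge fails with probability at most $(n-1)e^{-L}$. If $i^*$ is the incumbent, each $D_{i,n}$ has mean at most $-2r$. So each of the $n-1$ challenges succeeds with probability at most $e^{-L}$.

In both cases the main rule errs with probability at most $(n-1)e^{-L}$. The spot check adds at most $e^{-m}\le e^{-L}$, for a total of at most $ne^{-L}<\delta$. $\square$

Theorems 6 and 7 give the result stated in the introduction. Both remain true if the incumbent is chosen uniformly at random, which makes the mechanism symmetric. Efficiency here refers to the number of events, and we make no claim about the time needed to compute the $q_i$.

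Since $2n\le4(n-1)$, the bound in Theorem 7 is at most nine times the bound $\frac2{\epsilon^2}\ln\frac{4(n-1)}\delta$ stated for SHELF. We do not know whether any truthful mechanism attains that smaller bound for all $n$.
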